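# Minimax Stability of ReLU Precision Neural Networks: Three Regimes in Depth and Filter Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A precision neural network (PNN) is a graph convolutional network whose graph is an estimated inverse covariance matrix. Consider $T$ Gaussian samples of $N$ variables whose precision matrix is well conditioned and has average degree at most $d$. The known guarantee bounds the squared output error per node by order $dN\log N/T$. We determine how far this can be improved for ReLU networks of fixed depth and width with bounded Lipschitz filters. The samples are unlabeled, the error is measured on a fresh sample, and we take the worst case over weights and precision matrices.

For the graphical lasso with its standard penalty, the guarantee is already sharp at two layers. Over all estimators, and for bounded $d$, the minimax error has order $\min\{1,\log N/T\}$ for one layer, $\min\{1,\sqrt{N\log N}/T\}$ for two layers of first-order filters, and $\min\{1,N/T\}$ for all other architectures with nonconstant filters. The middle rate extends to $\min\{1,d\sqrt{N\log N}/T\}$ for $d\le N^\alpha$ with fixed $\alpha<1/2$. It is attained by a new estimator that finds and refits the rows on which the graphical lasso fails. The same analysis gives the minimax rate for the row sums of a sparse precision matrix in this range of $d$.

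## I. Introduction

Many learning problems come with dependent variables but without a graph describing the dependence. A common remedy is to estimate a graph from second-order statistics and run a graph neural network on it. Covariance neural networks use the sample covariance [2]. The PNNs of Cavallo, Rey, Marques and Isufi [1] use the precision matrix, which is often sparse and can be estimated by the graphical lasso (GL) [3].

Estimation errors in the graph reach the network output. If the precision matrix has $S=dN$ nonzero off-diagonal entries, the analysis in [1] bounds the squared error per node by $\mathcal O_P((N+S)\log N/T)$. The dependence on $N$, $S$ and $T$ is the same for every depth and filter order. The bound also asks for more samples than variables, even on the sparsest graphs. This leaves open whether the requirement comes from the proof, from the GL, or from the problem.

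We show that the answer depends on the architecture. Table I summarizes the rates for $L$ ReLU layers with filters of order $K\ge1$.

**Table I.** Squared error per node under Assumptions 1 and 2, for $1\le d\le N^\alpha$ with fixed $\alpha<1/2$. Minimax rates are capped at one. The first row requires $T\ge d^2\log N$ or bounded $d$.

| Architecture | Bound in [1] | Minimax rate | Attained by |
|---|---|---|---|
| $L=1$ | $dN\log N/T$ | $d\log N/T$ | constrained GL |
| $L=2$, $K=1$ | $dN\log N/T$ | $d\sqrt{N\log N}/T$ | PNN-Refit (Section IV) |
| $(L-1)K\ge2$ | $dN\log N/T$ | $N/T$ | clipped sample precision |

Our contributions, all under these assumptions, are the following.

**(C1) Minimax Lower Bounds.** We prove that no predictor built from unlabeled samples improves on the rates in Table I. In the last regime, sparsity gives no worst-case benefit, even when the graph is known.

**(C2) An Optimal Two-Layer Estimator.** We propose PNN-Refit, which attains the middle rate without knowing $S$. For bounded $d$ it needs order $\sqrt{N\log N}$ samples. This regime contains the architecture used in the synthetic experiments of [1].

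**(C3) Sharpness for the Graphical Lasso.** For $L\ge2$ and $1\le d\le N/300$, we construct a model on which the GL with its standard penalty has error at least of order $\min\{1,S\log N/T\}$. Improving the bound of [1] therefore requires changing the estimator.

The appendices contain the proofs.

## II. Preliminaries

### A. Precision Neural Networks

Let $\sigma(z)=\max\{z,0\}$ act entrywise. A PNN starts from the single channel $x\in\mathbb R^N$ and computes $F$ channels per layer:

$$x_f^{(\ell)}=\sigma\Big(\sum_g h_{fg}^{(\ell)}(\Theta)\,x_g^{(\ell-1)}\Big),\qquad \ell=1,\dots,L. \tag{1}$$

Each filter $h_{fg}^{(\ell)}$ is a polynomial of degree at most $K$, and $w$ collects the coefficients. We write $X^{(\ell)}$ for the matrix of channels at layer $\ell$, and $\Phi(x,\Theta,w)=X^{(L)}$.

### B. Precision Estimators

Let $x_1,\dots,x_T$ be independent $\mathcal N(0,C_0)$ vectors, with $\Theta_0=C_0^{-1}$ and $\hat C=T^{-1}\sum_t x_tx_t^\top$. The GL estimate is

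$$\Theta_{\rm GL}=\arg\min_{\Theta\succ0}\ \operatorname{tr}(\hat C\Theta)-\log\det\Theta+\beta\sum_{i\ne j}|\Theta_{ij}|. \tag{2}$$

We use two further estimators, both with spectrum in $\mathcal I=[1/2,3/2]$.

- The *constrained GL* $\Theta_{\rm CGL}$ minimizes (2) over symmetric matrices with spectrum in $\mathcal I$.
- The *clipped sample precision* is $\bar\Theta=\psi(\hat C)$, where $\psi(\lambda)=1/\min\{2,\max\{2/3,\lambda\}\}$.

The *standard penalty* is $\beta=Q\sqrt{\log N/T}$, where $Q$ is the absolute constant of Lemma 1 in Appendix A. Throughout, $N\ge3$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $L$, $F$ and, where it appears, $\alpha$.

## III. Problem Formulation

### A. Minimax Stability

We adopt the model and filter conditions of [1], with numerical values for the constants.

**Assumption 1.** $\Theta_0$ belongs to the set $\mathcal P(N,S)$ of symmetric matrices with spectrum in $\mathcal I$ and at most $S$ nonzero off-diagonal entries.

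**Assumption 2.** Every filter is $1$-Lipschitz on $\mathcal I$ and satisfies $|h|\le1$ there.

Thus $C_0$ has spectrum in $[2/3,2]$. As in [1], only the total number of edges is restricted, so high-degree nodes are allowed.

**Definition 1.** Let $x\sim\mathcal N(0,C_0)$ be independent of the training samples. A *predictor* $\hat\Phi$ is any function of $x$ and $x_1,\dots,x_T$. Its risk and the minimax risk are

$$\mathcal R(\hat\Phi)=\frac1N\,\mathbb E\|\hat\Phi-\Phi(x,\Theta_0,w)\|_F^2,\qquad R_{L,K}=\sup_w\ \inf_{\hat\Phi}\ \sup_{\Theta_0\in\mathcal P(N,S)}\mathcal R(\hat\Phi),$$

where $w$ ranges over the weights satisfying Assumption 2.

A predictor may depend on $w$ and need not be a PNN. Labels whose conditional law given the sample does not depend on $\Theta_0$ can be simulated, so they do not change $R_{L,K}$. Labels generated from $\Theta_0$ are outside our setting.

### B. The Role of the Architecture

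The following heuristic explains Table I. The input $x$ has mean zero, so errors in a row of the estimated graph add up in $\ell_2$ norm. After one ReLU, the features have positive means of constant size, and errors in a row can add up in $\ell_1$ norm. One further hop can gather these means into a value of order $\sqrt N$ at a single node, which then multiplies the error on each of its edges. The relevant quantity is thus $(L-1)K$, the number of hops after the first activation.

## IV. Estimation Algorithm

A row with many weak edges can have a large sum although none of its edges is detectable. PNN-Refit detects such rows as a whole. Assume $T\ge8\log N$. Form four disjoint batches of $T'=\lfloor T/4\rfloor$ samples, with sample covariances $\hat C_1,\dots,\hat C_4$.

**Step 1.** Compute $\Theta_{\rm CGL}$ from $\hat C_1$ with $\beta=Q\sqrt{\log N/T'}$. Set its entries of magnitude at most $\beta$ to zero, and call the result $\Theta_{\rm th}$.

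**Step 2.** With $e_i$ the $i$-th coordinate vector and $Q_1$ as in Lemma 1, compute

$$U_i=\langle e_i-\hat C_2\Theta_{\rm th}e_i,\ e_i-\hat C_3\Theta_{\rm th}e_i\rangle,\qquad \tau=3QQ_1\frac{\sqrt{N\log N}}{T'}. \tag{3}$$

The statistic $U_i$ is unbiased for $\|C_0(\Theta_0-\Theta_{\rm th})e_i\|_2^2$. Flag the rows in $\mathcal H=\{i:U_i>\tau\}$.

**Step 3.** Let $\check\Theta$ agree with $\Theta_{\rm th}$ on the rows outside $\mathcal H$. Choose the other rows so that $\hat C_4\check\Theta$ agrees with the identity on the rows in $\mathcal H$:

$$\check\Theta_{\mathcal H,:}=[\hat C_4]_{\mathcal H\mathcal H}^{-1}\big(I_{\mathcal H,:}-[\hat C_4]_{\mathcal H\mathcal H^c}[\Theta_{\rm th}]_{\mathcal H^c,:}\big). \tag{4}$$

If $[\hat C_4]_{\mathcal H\mathcal H}$ has an eigenvalue below $1/6$, set $\check\Theta=0$ instead.

For $L=2$ and $K=1$, **PNN-Refit** evaluates (1) with $\Theta_{\rm CGL}$ in the first layer and $\check\Theta$ in the second. The matrix $\check\Theta$ need not be symmetric. It is obtained from one convex program and one linear system, and it depends on neither $S$ nor $w$.

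## V. Theoretical Analysis

We first treat the plug-in estimators, then PNN-Refit, and finally arbitrary predictors. Assumptions 1 and 2 are in force throughout.

### A. Stability of Plug-In PNNs

**Proposition 1.** For all $L$, $K$, $S$ and $T\ge1$,
$$\mathcal R\big(\Phi(x,\bar\Theta,w)\big)\le 82\,L^2F^{2L}\,\frac NT .$$

In our normalization, the bound of [1] for the sample precision has order $N^2/T$. Proposition 1 saves a factor $N$ for the clipped version and uses no sparsity.

**Proposition 2.** Let $T\ge\log N$ and use the standard penalty. Then $\mathbb E\|\Theta_{\rm CGL}-\Theta_0\|_F^2\lesssim(N+S)\log N/T$. For $L=1$ and any $K$,
$$\mathcal R\big(\Phi(x,\Theta_{\rm CGL},w)\big)\lesssim\frac{N+S}{N}\cdot\frac{\log N}{T}.$$

The first claim is the rate of [4], stated in expectation. The gain of a factor $N$ over [1] in the second claim disappears once a layer is added.

**Proposition 3.** Let $L\ge2$, $K\ge1$, $T\ge\log N$, and $S=dN$ with an integer $1\le d\le N/300$. Fix any $\beta\ge Q\sqrt{\log N/T}$. There are weights $w$ and $\Theta_0\in\mathcal P(N,S)$ such that, with probability at least $1-N^{-6}$ over the training samples,
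$$\frac1N\,\mathbb E_x\|\Phi(x,\Theta_{\rm GL},w)-\Phi(x,\Theta_0,w)\|_F^2\gtrsim\min\{1,S\beta^2\}.$$

For $T\ge S\log N$ and the standard penalty, this matches the GL bound of [1, Proposition 3] in $N$, $S$ and $T$, including the logarithm. In this range, the worst-case error of the GL exceeds that of the clipped sample precision by a factor of order at least $d\log N$.

### B. Stability of PNN-Refit

**Theorem 1.** Let $T\ge8\log N$. Let $u\in\mathbb R^N$ be a function of $x$ and the first batch such that $\mathbb E_x u_j^2\le2$ for every $j$. Then
$$\mathbb E\|(\check\Theta-\Theta_0)u\|_2^2\lesssim(N+S)\frac{\sqrt{N\log N}}{T}. \tag{5}$$
Consequently, for $L=2$ and $K=1$, the risk of PNN-Refit satisfies
$$\mathcal R\lesssim\frac{N+S}{N}\cdot\frac{\sqrt{N\log N}}{T}.$$

Theorem 1 places no limit on individual degrees. It applies when some nodes have many more neighbors than there are samples.

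### C. Minimax Rates

**Theorem 2.** Fix $0<\alpha<1/2$. Let $K\ge1$, $T\ge1$, and $S=dN$ with an integer $d\ge1$. For $N$ larger than a constant depending on $\alpha$, the following hold.

(i) If $L=1$ and $d\le\sqrt N$, then
$$\min\Big\{\frac1d,\frac{d\log N}{T}\Big\}\lesssim R_{1,K}\lesssim\min\Big\{1,\frac{d\log N}{T}\Big\}.$$

(ii) If $L=2$ and $K=1$, then
$$R_{2,1}\asymp\min\Big\{1,\frac{d\sqrt{N\log N}}{T}\Big\}\ \text{ for } d\le N^\alpha,\qquad R_{2,1}\asymp\min\Big\{1,\frac NT\Big\}\ \text{ for } d\ge\sqrt N .$$

(iii) If $(L-1)K\ge2$, then $R_{L,K}\asymp\min\{1,N/T\}$ for every $d$. The lower bound holds even if the graph is known and consists of one star and isolated nodes.

For bounded $d$, all bounds match for every $T$. The numbers of samples needed for a small fixed risk are then of order
$$\log N,\qquad \sqrt{N\log N},\qquad N.$$
Two ranges are not determined up to constants: $T<d^2\log N$ with growing $d$ in (i), and $d=N^{1/2-o(1)}$ below $\sqrt N$ in (ii).

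The proof of (ii) also applies to the vector of row sums $\Theta_0\mathbf 1$, which is the unnormalized minimum-variance portfolio.

**Corollary 1.** In the setting of Theorem 2, with $d\le N^\alpha$,
$$\inf_{\hat y}\ \sup_{\Theta_0\in\mathcal P(N,S)}\mathbb E\|\hat y-\Theta_0\mathbf 1\|_2^2\asymp\min\Big\{N,\frac{S\sqrt{N\log N}}{T}\Big\}.$$

## VI. Related Work

Stability bounds for graph neural networks [5] were adapted to estimated covariances in [2], [6] and to estimated precision matrices in [1]. These are upper bounds for particular estimators. Zhang et al. [7] average the output perturbation over random inputs, as we do, but for a given graph perturbation. Their bound treats the first layer through the second moments of the input and later layers through a spectral norm. Theorem 2 concerns optimal estimation and shows that the second layer forms a regime of its own.

For sparse precision matrices, the GL Frobenius rate is due to Rothman et al. [4], whose argument we follow in Proposition 2. Optimal spectral-norm and entrywise rates [8], [9], and the guarantees for de-biased estimators [10], impose sparsity conditions that exclude rows with more entries than samples. The direct estimator of a precision–vector product in [11] exploits sparsity of that product, which we do not assume. Hub detection and hub-aware penalties appear in [12], [13], with graph recovery as the goal.

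The closest antecedent of the middle rate is the estimation of a sparse sum in Gaussian white noise [14]. Collier, Comminges, Tsybakov and Verzelen [15] prove that the adaptive rate for an $s$-sparse vector is $s^2\log(1+N\log N/s^2)$, which is at most $s\sqrt{N\log N}$. Applied row by row, their estimator gives the analogue of (5) for the row sums of a matrix observed in white noise. A precision matrix is not observed in this way, and for $T<N$ the sample precision does not exist. Steps 2 and 3 reach the rate without such an observation. Related functionals of column-sparse means and of sparse covariances are treated in [16], [17].

Several tools are borrowed. The statistic (3) is a cross-product estimate of a squared norm, as in [18]. The proof of Theorem 2(ii) combines the sparse-mixture calculation of [19] with a row-by-row reduction in the spirit of [20]. For smooth filters, the rate in Proposition 1 is known from operator-Lipschitz estimates [21], and the reflection symmetry in its proof is used in [22]. The diagonal GL solution in Proposition 3 is a case of the screening rule of [23].

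## VII. Conclusion

For well-conditioned Gaussian models of bounded average degree, ReLU PNNs of fixed depth and width have three worst-case sample complexities. The number of hops after the first activation decides which one applies. With no such hop, the constrained GL is optimal and needs order $\log N$ samples. With one hop, order $\sqrt{N\log N}$ samples are necessary and sufficient, and the GL with its standard penalty is polynomially suboptimal. With two or more, order $N$ samples are necessary, and sparsity does not help. The hard instances in the last two regimes contain high-degree nodes, so these lower bounds do not apply under a bounded maximum degree.

## Appendix A: Auxiliary Lemmas

**Lemma 1.** Let $W=\hat C-C_0$, and let $p,p'$ be fixed unit vectors. There are absolute constants $Q,Q_1\ge1$ such that:

(a) $\mathbb E(p^\top Wp')^2\le8/T$ and $\mathbb E(p^\top Wp')^4\lesssim T^{-2}$.

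(b) If $T\ge\log N$, then $\mathbb P\big(|p^\top Wp'|>\tfrac Q2\sqrt{\log N/T}\big)\le N^{-8}$.

(c) If $T\ge\log N$, then $\mathbb P\big(\|Wp\|_2>Q_1\sqrt{N/T}\big)\le3/N$.

*Proof.* The variable $p^\top Wp'$ is an average of $T$ independent centered products of Gaussians. Each has variance at most $8$ and bounded sub-exponential norm. This gives (a). Bernstein's inequality [25, Theorem 2.8.1] bounds the tail at $t$ by $2\exp(-cT\min\{t^2,t\})$ for an absolute $c>0$, which gives (b).

For (c), put $v=p^\top C_0p$ and $\hat v=p^\top\hat Cp$. Write $x_t=C_0p\,(p^\top x_t)/v+x_t^\perp$. The vector $x_t^\perp$ is independent of $p^\top x_t$ and has covariance $\Sigma\preceq2I$. Conditioning on the variables $p^\top x_t$ gives
$$Wp=\frac{\hat v-v}{v}\,C_0p+\sqrt{\hat v/T}\,\zeta,\qquad\zeta\sim\mathcal N(0,\Sigma).$$
Chebyshev's inequality gives $\mathbb P(\|\zeta\|_2^2>4N)\le2/N$. Applying (b) to $\hat v-v$ proves (c). ∎

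**Lemma 2.** Let $P,P'$ be laws with $\mathrm{TV}(P,P')\le1/16$. Let $\phi,\phi'$ be functions with $P(\|\phi-\phi'\|_2\ge\eta)\ge1/8$. Then every function $f$ satisfies
$$\mathbb E_P\|f-\phi\|_2^2+\mathbb E_{P'}\|f-\phi'\|_2^2\ge\eta^2/32 .$$

*Proof.* The event $\{\|\phi-\phi'\|_2\ge\eta\}$ has mass at least $1/16$ under $\min\{dP,dP'\}$. On it, the two squared errors sum to at least $\eta^2/2$. ∎

**Lemma 3.**

(a) If $\Theta,\Theta'$ have spectra in $\mathcal I$, then $\mathrm{KL}(\mathcal N(0,\Theta^{-1})\,\|\,\mathcal N(0,\Theta'^{-1}))\le\|\Theta-\Theta'\|_F^2$.

(b) For laws $P,P',P''$, we have $\mathrm{KL}(P\|P'')\le2\,\mathrm{KL}(P\|P')+\log(1+\chi^2(P'\|P''))$.

(c) Let $J$ be uniform on a finite set, and let the data have law $P_J$ given $J$. Let $\mathcal G$ be a data-dependent subset that contains at most a fraction $\varrho<1$ of this set. For any law $P_*$,
$$\mathbb P(J\in\mathcal G)\le\frac{\max_J\mathrm{KL}(P_J\|P_*)+\log2}{\log(1/\varrho)} .$$

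*Proof.* (a) The divergence is half the Bregman divergence of $-\log\det$, whose Hessian has norm at most $4$ between $\Theta$ and $\Theta'$.

(b) Write $\mathrm{KL}(P\|P'')=\mathrm{KL}(P\|P')+\mathbb E_P g$ with $g=\log(dP'/dP'')$. Then apply the Donsker–Varadhan inequality $\mathbb E_Pg\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^g$.

(c) This is Fano's inequality. The event $\{J\in\mathcal G\}$ has probability at most $\varrho$ under the product of the marginals. By data processing, the mutual information is at least $\mathbb P(J\in\mathcal G)\log(1/\varrho)-\log2$. It is also at most $\max_J\mathrm{KL}(P_J\|P_*)$. ∎

## Appendix B: Proof of Proposition 1

For a filter $h$, the function $g=h\circ\psi$ is $(9/4)$-Lipschitz, and
$$D:=h(\bar\Theta)-h(\Theta_0)=g(\hat C)-g(C_0).$$
Let $v_1,\dots,v_N$ be orthonormal eigenvectors of $C_0$, with eigenvalues $\lambda_i$. Conjugation by $I-2v_iv_i^\top$ preserves $C_0$ and the law of $\hat C$. Hence $\mathbb ED^2$ commutes with all these reflections and is diagonal in this basis. Expanding $v_i$ in eigenvectors of $\hat C$ gives
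$$v_i^\top D^2v_i=\|(g(\hat C)-g(\lambda_i)I)v_i\|_2^2\le(9/4)^2\|(\hat C-C_0)v_i\|_2^2 .$$
Lemma 1(a) now yields $\mathbb ED^2\preceq(41N/T)I$.

The true features are independent of the training samples and satisfy
$$\mathbb E\|X^{(\ell)}\|_F^2\le2NF^{2\ell}. \tag{6}$$
Let $\varepsilon_\ell$ be the root-mean-square Frobenius error at layer $\ell$. For a true channel $u$ and its estimate $\bar u$, write $h(\bar\Theta)\bar u-h(\Theta_0)u=h(\bar\Theta)(\bar u-u)+Du$. This gives
$$\varepsilon_\ell\le F\varepsilon_{\ell-1}+F^\ell\sqrt{82}\,N/\sqrt T,\qquad \varepsilon_0=0.$$
Thus $\varepsilon_L^2/N\le82L^2F^{2L}N/T$. ∎

## Appendix C: Proof of Proposition 2

Let $D=\Theta_{\rm CGL}-\Theta_0$, and let $\mathcal S$ be the support of $\Theta_0$, including the diagonal. Let $\mathcal E=\{\max_{ij}|W_{ij}|\le\beta/2\}$. By Lemma 1(b), $\mathbb P(\mathcal E^c)\le N^{-6}$.

The function $\operatorname{tr}(C_0\Theta)-\log\det\Theta$ is $(4/9)$-strongly convex on the feasible set, and its gradient vanishes at $\Theta_0$. Comparing objective values, with entrywise $\ell_1$ norms, gives
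$$\tfrac29\|D\|_F^2\le|\langle W,D\rangle|+\beta\big(\|D_{\mathcal S}\|_1-\|D_{\mathcal S^c}\|_1\big)\le\big(2\beta\sqrt{N+S}+\mathbf 1_{\mathcal E^c}\|W\|_F\big)\|D\|_F .$$
By Cauchy–Schwarz and Lemma 1(a), $\mathbb E[\mathbf 1_{\mathcal E^c}\|W\|_F^2]\lesssim1/T$. This proves the first claim.

If $h$ is $1$-Lipschitz on an interval containing the spectra of symmetric $A,A'$, then $\|h(A)-h(A')\|_F\le\|A-A'\|_F$ [24]. Hence
$$\mathbb E_x\|\sigma(h(\Theta_{\rm CGL})x)-\sigma(h(\Theta_0)x)\|_2^2\le2\|D\|_F^2. \tag{7}$$
Summing over channels proves the second claim. ∎

## Appendix D: Proof of Proposition 3

Let $n=\lfloor N/4\rfloor$, so that $d\le n/64$. Put $\delta=\min\{\beta/2,\,1/(4\sqrt{dn})\}$. Let $B\in\mathbb R^{(N-n)\times n}$ have $d$ rows with all entries equal to $\delta$, and all other rows zero. Split $x=(a,b)$ with $a\in\mathbb R^n$, and take
$$\Theta_0=\begin{pmatrix}I&-B^\top\\-B&I+BB^\top\end{pmatrix},\qquad C_0=\begin{pmatrix}I+B^\top B&B^\top\\B&I\end{pmatrix}.$$
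Since $\|B\|_2\le1/4$ and $2dn+d^2\le S$, we have $\Theta_0\in\mathcal P(N,S)$.

Because $d\delta\le1/4$, the off-diagonal entries of $C_0$ lie in $[0,\beta/2]$. On the event $\mathcal E$ of Appendix C, those of $\hat C$ have magnitude at most $\beta$. The optimality conditions of (2) then give $\Theta_{\rm GL}=\operatorname{diag}(1/\hat C_{ii})$.

Use one channel, with filters $1$ and $1-\mu$ in the first two layers and $1$ afterwards. Set all other filters to zero. The output is $\sigma((I-\Theta)\sigma(x))$.

Let $i$ be one of the $d$ nodes with a nonzero row in $B$. The true output at $i$ is at least its pre-activation, whose mean over $x$ is at least
$$\frac{n\delta(1-d\delta)}{\sqrt{2\pi}}\ge\frac{3n\delta}{4\sqrt{2\pi}} .$$
On $\mathcal E$, the GL output at $i$ has mean
$$\frac{\sigma(1-1/\hat C_{ii})}{\sqrt{2\pi}}\le\frac{\min\{1,\beta/2\}}{\sqrt{2\pi}}\le\frac{n\delta}{2\sqrt{2\pi}} .$$
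By Jensen's inequality, the squared error per node is at least $d(n\delta)^2/(32\pi N)\asymp\min\{1,S\beta^2\}$. ∎

## Appendix E: Proof of Theorem 1

Let $\Delta=\Theta_0-\Theta_{\rm th}$, which is symmetric. Let $k_i$ be the number of nonzero entries in its $i$-th row.

**Thresholding.** Use $D$ and $\mathcal S$ from Appendix C. On $\mathcal S$, we have $|\Delta_{ij}|\le|D_{ij}|+\beta$. Outside $\mathcal S$, we have $|\Delta_{ij}|\le|D_{ij}|$, and $\Delta_{ij}\ne0$ only if $|D_{ij}|>\beta$. Since $T'\ge\log N$, Proposition 2 gives
$$\mathbb E\|\Delta\|_F^2\lesssim\frac{(N+S)\log N}{T},\qquad \mathbb E\sum_ik_i\le N+S+\frac{\mathbb E\|D\|_F^2}{\beta^2}\lesssim N+S. \tag{8}$$

**Screening.** Condition on the first batch and fix $i$. Put $z=C_0\Delta e_i$ and $\rho=\|z\|_2$, so that $\rho\asymp\|\Delta e_i\|_2$. Define the independent centered vectors
$$\xi=(C_0-\hat C_2)\Theta_{\rm th}e_i,\qquad \xi'=(C_0-\hat C_3)\Theta_{\rm th}e_i .$$
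Then $U_i=\rho^2+\langle z,\xi+\xi'\rangle+\langle\xi,\xi'\rangle$. Since $\|\Theta_{\rm th}e_i\|_2\le\|\Theta_{\rm CGL}e_i\|_2\le3/2$, Lemma 1(a) gives
$$\mathbb E\langle z,\xi+\xi'\rangle^2\lesssim\rho^2/T,\qquad \mathbb E\langle\xi,\xi'\rangle^2\lesssim N/T^2 .$$

If $\rho^2\ge2\tau$, Chebyshev's inequality gives
$$\rho^2\,\mathbb P(U_i\le\tau)\le\frac{4\operatorname{Var}(U_i)}{\rho^2}\lesssim\frac1T+\frac{N}{T^2\tau}\lesssim\tau .$$
If $\rho^2<2\tau$, the same final bound is immediate. Thus
$$\|\Delta e_i\|_2^2\ \mathbb P(i\notin\mathcal H)\lesssim\tau. \tag{9}$$

Next, apply Lemma 1(c) to $\xi$, and then Lemma 1(b) to $\langle\xi,\xi'\rangle$ given $\xi$. With probability at least $1-4/N$,
$$|\langle\xi,\xi'\rangle|\le\tfrac98\,QQ_1\sqrt{N\log N}/T'\le\tau/2 .$$
On this event, $U_i>\tau$ requires $\rho^2>\tau/4$ or $|\langle z,\xi+\xi'\rangle|>\tau/4$. Chebyshev's inequality and $T\tau\ge1$ give $\mathbb P(i\in\mathcal H)\lesssim\rho^2/\tau+1/N$. Summing over $i$,
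$$\mathbb E|\mathcal H|\lesssim\|\Delta\|_F^2/\tau+1. \tag{10}$$

**Refitting.** Condition on $x$ and the first three batches. Let $y=\Theta_0u$. Let $y^\circ$ equal $y$ on $\mathcal H$ and $\Theta_{\rm th}u$ elsewhere, so that $\|y-y^\circ\|_2=\|(\Delta u)_{\mathcal H^c}\|_2$. We claim that
$$\mathbb E\|\check\Theta u-y\|_2^2\lesssim\|(\Delta u)_{\mathcal H^c}\|_2^2+\frac{|\mathcal H|}{T}\|u\|_2^2. \tag{11}$$
This is clear if $\mathcal H$ is empty, so let $m=|\mathcal H|\ge1$.

The smallest singular value of a $T'\times m$ standard Gaussian matrix is below $\sqrt{T'}-\sqrt m-t$ with probability at most $e^{-t^2/2}$ [26, Theorem II.13]. For $m\le T'/16$, take $t=\sqrt{T'}/4$ and use $C_0\succeq\frac23I$. Step 3 then returns zero with probability at most $e^{-T'/32}\le32/T'$. For every $m$, this probability is therefore at most $32m/T'$. Since $\|y\|_2\le\frac32\|u\|_2$, this event contributes at most a constant times the last term of (11).

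If Step 3 does not return zero, then $m\le T'$. The vector $\check\Theta u-y^\circ$ is supported on $\mathcal H$, and (4) gives
$$[\hat C_4]_{\mathcal H\mathcal H}(\check\Theta u-y^\circ)_{\mathcal H}=(u-\hat C_4y^\circ)_{\mathcal H}=\big(C_0(y-y^\circ)+(C_0-\hat C_4)y^\circ\big)_{\mathcal H}.$$
Hence
$$\|\check\Theta u-y\|_2\le13\|y-y^\circ\|_2+6\|((C_0-\hat C_4)y^\circ)_{\mathcal H}\|_2 .$$
By Lemma 1(a), the last norm has second moment at most $8m\|y^\circ\|_2^2/T'$. Using $\|y^\circ\|_2\le\frac32\|u\|_2+\|y-y^\circ\|_2$ and $m\le T'$ proves (11).

**Final bound.** Given the first batch, $u$ and $\mathcal H$ are independent. Moreover, $\mathbb E_x\|u\|_2^2\le2N$ and
$$\mathbb E_x(\Delta u)_i^2\le2\|\Delta e_i\|_1^2\le2k_i\|\Delta e_i\|_2^2 .$$
Combining this with (9), (10) and (11),
$$\mathbb E\|(\check\Theta-\Theta_0)u\|_2^2\lesssim\tau\,\mathbb E\sum_ik_i+\frac NT\Big(\frac{\mathbb E\|\Delta\|_F^2}{\tau}+1\Big).$$
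Substituting (8) and the value of $\tau$ proves (5).

For the network, let $\hat u$ be a first-layer channel computed with $\Theta_{\rm CGL}$, and let $u_0$ be the true channel. Assumption 2 gives $\mathbb E_x\hat u_j^2\le2$. A second-layer filter $h(\mu)=h_0+h_1\mu$ has $|h_1|\le1$, and
$$h(\check\Theta)\hat u-h(\Theta_0)u_0=h_1(\check\Theta-\Theta_0)\hat u+h(\Theta_0)(\hat u-u_0).$$
Bound the first term by (5) and the second by (7) and Proposition 2. Summing over channels completes the proof. ∎

## Appendix F: Proofs of Theorem 2 and Corollary 1

By (6), the zero predictor has risk $\lesssim1$. Together with Propositions 1 and 2 and Theorem 1, this gives all upper bounds in Theorem 2. We bound the minimax risk from below by Bayes risks.

**A common family.** Put $c_0=10^{-3}$ and $n=\lfloor N/4\rfloor$. Split $x=(a,b)$ into $n$ *leaves* $a$ and $N-n$ *hubs* $b$. For a nonnegative hub-by-leaf matrix $B$ with $\|B\|_2\le1/4$, define
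$$\Theta_B=\begin{pmatrix}I&-B^\top\\-B&I+\operatorname{diag}(BB^\top)\end{pmatrix},\qquad G=I-\Theta_B ,$$
where $\operatorname{diag}$ keeps the diagonal part. The spectrum of $\Theta_B$ lies in $\mathcal I$. Its number of nonzero off-diagonal entries is twice the number of nonzero entries of $B$. Under this model,
$$b\sim\mathcal N(0,\Omega_B^{-1}),\qquad \Omega_B=I+\operatorname{diag}(BB^\top)-BB^\top,\qquad a\mid b\sim\mathcal N(B^\top b,I). \tag{12}$$
The spectrum of $\Omega_B$ also lies in $\mathcal I$.

Let $\mathcal A$ be a set of at least $2000$ leaves. The sum $\sum_{j\in\mathcal A}\sigma(a_j)$ has mean at least $|\mathcal A|/\sqrt{2\pi}$. By the Gaussian Poincaré inequality, its variance is at most $2|\mathcal A|$. Chebyshev's inequality and $\mathbb P(b_i\le0)=1/2$ give, for every hub $i$,
$$\mathbb P\Big(\sum_{j\in\mathcal A}\sigma(a_j)\ge|\mathcal A|/3,\ \ b_i\le0\Big)\ge1/4. \tag{13}$$

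By Lemma 3(a) and Pinsker's inequality, two models with $\|\Theta-\Theta'\|_F^2\le6c_0$ have one-sample laws within total variation $1/16$. All networks below use one channel, with the other filters set to zero.

### A. One Layer

Use the filter $1-\mu$, so the output is $\sigma(Gx)$. Put $\delta^2=c_0\min\{d^{-2},\log N/T\}$. Draw a bipartite graph uniformly among those in which every leaf has degree $d$ and every hub has degree at most $d$. Let $B$ be $\delta$ times its biadjacency matrix. Then $\|B\|_2\le d\delta\le1/4$ and $\Theta_B\in\mathcal P(N,S)$.

Fix a leaf and condition on the edges of all other leaves. At most $n$ hubs already have degree $d$. The neighborhood $J$ of the fixed leaf is thus a uniform $d$-subset of at least $N/2$ hubs. The output at this leaf is $\phi_J=\delta\sigma(Y_J)$, where $Y_J=\sum_{i\in J}b_i$. Any two choices of $J$ give precision matrices at squared Frobenius distance at most $6d\delta^2\le6c_0$.

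Suppose $|J\cap J'|\le d/2$. Then $Y_J-Y_{J'}$ is a centered Gaussian variable with variance at least $2d/3$. The identity $z=\sigma(z)-\sigma(-z)$ and the symmetry of $b$ give
$$\mathbb P\big(|\phi_J-\phi_{J'}|\ge\delta\sqrt d/4\big)\ge\tfrac12\,\mathbb P\big(|Y_J-Y_{J'}|\ge\sqrt d/2\big)\ge1/8 .$$

Put $\eta=\delta\sqrt d/4$. After training, the prediction at this leaf is a function $f$ of the test sample. Let $\mathcal G$ contain those $J$ for which $\mathbb E_J(f-\phi_J)^2<\eta^2/64$, where the expectation is over the test sample. By Lemma 2, any two members of $\mathcal G$ share more than $d/2$ hubs. For $d\le\sqrt N$ and large $N$, the fraction of sets in $\mathcal G$ is therefore at most
$$2^d(2d/N)^{d/2}\le N^{-d/5}.$$

The training laws have pairwise divergence at most $6Td\delta^2\le6c_0d\log N$. Lemma 3(c) gives $\mathbb P(J\in\mathcal G)\le1/2$, so the Bayes error at this leaf is at least $\eta^2/128$. Summing over leaves gives $R_{1,K}\gtrsim d\delta^2$, which is the lower bound in (i).

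### B. Two Layers of First-Order Filters

Use the filters $1$ and $1-\mu$, so the output is $\sigma(G\sigma(x))$. Assume first that $d\le\sqrt n/64$, and set
$$q=\Big\lfloor\frac{\sqrt n}{d}\Big\rfloor,\qquad s=\Big\lfloor\frac{\sqrt{n\log q}}{8}\Big\rfloor,\qquad r=\Big\lfloor\frac{dn}{2s}\Big\rfloor,\qquad\delta^2=c_0\min\Big\{\frac1{sd},\frac1T\Big\}.$$
For large $N$, we have $q\ge64$, $\sqrt n/4\le s\le n/2$ and $rq\le2n$.

**Prior.** Form $r$ disjoint groups of $q$ hubs. Consider the graphs in which each group has exactly one *active* hub with $s$ leaves, all other hubs are isolated, and every leaf has degree at most $d$. Such graphs exist by a greedy construction, since $rs\le dn/2$. Draw one uniformly, and let $B$ be $\delta$ times its biadjacency matrix. Then $\|B\|_2\le\delta\sqrt{sd}\le1/4$ and $\Theta_B\in\mathcal P(N,S)$.

Fix a group and condition on all the others. Let $B^-$ be $B$ with the rows of this group set to zero. At most $n/2$ leaves have degree $d$ in $B^-$. Hence the active hub $J$ is uniform in the group. Independently of $J$, its neighborhood $\mathcal A$ is a uniform $s$-subset of $n'\ge n/2$ available leaves. Put $\nu=s^2/n'\le(\log q)/32$.

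**Information bound.** Let $P_{J,\mathcal A}$ be the law of the $T$ training samples, and let $P_*$ be their law under $B^-$. Define an intermediate law $P'_{J,\mathcal A}$ by replacing $\Omega_B$ with $\Omega_{B^-}$ in (12) while keeping the conditional law of $a$. Write $P_J$ and $P'_J$ for the averages over $\mathcal A$.

We first compare $P'_J$ with $P_*$. Let $\mathcal A'$ be an independent copy of $\mathcal A$. For one sample, the product of the two likelihood ratios has conditional mean $\exp(\delta^2b_J^2|\mathcal A\cap\mathcal A'|)$ given $b$. Under $P_*$, the variable $b_J$ is standard Gaussian. Since $2s\delta^2\le1/2$ and $2T\delta^2\le\log2$,
$$1+\chi^2(P'_J\|P_*)=\mathbb E\big(1-2\delta^2|\mathcal A\cap\mathcal A'|\big)^{-T/2}\le\mathbb E\,2^{|\mathcal A\cap\mathcal A'|}\le(1+s/n')^s\le e^\nu .$$
The second inequality follows by summing $\mathbb P(\mathcal V\subseteq\mathcal A')\le(s/n')^{|\mathcal V|}$ over all $\mathcal V\subseteq\mathcal A$.

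We next compare $P_J$ with $P'_J$. For fixed $\mathcal A$, the two laws differ only through the marginal of $b$, and
$$\|\Omega_B-\Omega_{B^-}\|_F^2=2\delta^4\sum_i|\mathcal A_i\cap\mathcal A|^2,$$
where the $\mathcal A_i$ are the neighborhoods of the other active hubs. We have $\mathbb E|\mathcal A_i\cap\mathcal A|^2\le\nu+\nu^2$ and $r\nu\le ds$. Joint convexity of the divergence and Lemma 3(a) give
$$\mathrm{KL}(P_J\|P'_J)\le2T\delta^4ds(1+\nu)\le2c_0^2(1+\nu).$$
By Lemma 3(b),
$$\mathrm{KL}(P_J\|P_*)\le1+2\nu\le1+(\log q)/16. \tag{14}$$

**Separation.** Under $(J,\mathcal A)$, the output at hub $J$ is
$$\sigma\Big(\delta\sum_{j\in\mathcal A}\sigma(a_j)-s\delta^2\sigma(b_J)\Big).$$
By (13), it is at least $\eta=s\delta/3$ with probability at least $1/4$. Under any $(J',\mathcal A')$ with $J'\ne J$, the output at hub $J$ is identically zero. The two precision matrices have squared Frobenius distance at most $6s\delta^2\le6c_0$, so Lemma 2 applies.

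After training, let $\mathcal G$ contain those $J$ for which, for some $\mathcal A$, the mean squared test error summed over this group is below $\eta^2/64$. Lemma 2 gives $|\mathcal G|\le1$. By (14) and Lemma 3(c),
$$\mathbb P(J\in\mathcal G)\le\frac{1+\log2}{\log64}+\frac1{16}<\frac12 .$$

**Final bound.** Each group contributes at least $\eta^2/128$ to the Bayes error. Hence
$$R_{2,1}\gtrsim rs^2\delta^2/N\gtrsim ds\delta^2\asymp\min\{1,ds/T\}.$$
If $d\le N^\alpha$, then $s\asymp\sqrt{N\log N}$. If $d\ge\sqrt N$, apply the construction to the smaller class with $d'=\lfloor\sqrt n/64\rfloor$, for which $d's\asymp N$. This proves (ii).

For Corollary 1, replace the network output by the constant function $\Theta_B\mathbf 1$. Its entry is $1-s\delta(1-\delta)$ at an active hub and $1$ at an inactive one. These values differ by at least $\eta$, so the same lower bound holds. The upper bound follows from (5) with $u=\mathbf 1$, or from $\hat y=0$ when the minimum in the corollary equals $N$.

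### C. At Least Two Hops After the First Activation

Join one hub, with variable $b_1$, to all leaves. Give the edges weights
$$v_j=\frac{1+\kappa\omega_j}{8\sqrt n},\qquad\kappa^2=c_0\min\{1,n/T\},$$
where $\omega$ is uniform on $\{0,1\}^n$. Then $\|B\|_2=\|v\|_2\le1/4$ and $\Theta_B\in\mathcal P(N,N)$. The graph does not depend on $\omega$.

If $L\ge3$, use the filters $1$, $1-\mu$, $1-\mu$, followed by filters equal to $1$. If $L=2$ and $K\ge2$, use $1$ and $(1-\mu)^2$. All of these satisfy Assumption 2. In both cases, the output at leaf $j$ is
$$\phi_{j,\omega}=v_j\,\sigma\big(v^\top\sigma(a)-\|v\|_2^2\,\sigma(b_1)\big).$$

Changing $\omega_j$ from $0$ to $1$ increases $v_j$ by $\epsilon=\kappa/(8\sqrt n)$. Consider the event (13) with $\mathcal A$ the set of all leaves. On it, the second factor of $\phi_{j,\omega}$ is at least $\sqrt n/24$ and does not decrease under this change. The output therefore increases by at least $\eta=\kappa/192$.

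The two precision matrices have squared Frobenius distance at most $3\epsilon^2$. The joint laws of the training and test samples are thus within total variation
$$\sqrt{3(T+1)\epsilon^2/2}\le1/16 .$$
Apply Lemma 2 to these joint laws, and average over the other coordinates of $\omega$. The Bayes error at each leaf is at least $\eta^2/64$. Summing over leaves gives
$$R_{L,K}\gtrsim\kappa^2\asymp\min\{1,N/T\},$$
which proves (iii). ∎
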